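\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand\bbR{\mathbb R}
\newcommand\bbC{\mathbb C}
\newcommand\TA{\mathbb A}
\newcommand\cM{\mathcal M}
\newcommand\dist{\operatorname{dist}}
\renewcommand\Re{\operatorname{Re}}

\title{A Short Proof of the Transversality Theorem\\ for Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In coherent diffraction imaging, an object is reconstructed from the modulus
of its Fourier transform and an estimate of its support. Barnett, Epstein,
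Greengard and Magland showed that the discrete problem obeys a local
Lipschitz estimate exactly when the torus of images with the measured data
meets the support constraint transversally. We give a short proof that
differentiates neither the magnitudes nor the intensities, and needs no
formula for the tangent space. The data misfit is the distance to the torus,
so a sequence violating the estimate can be moved onto the torus, where its
limiting direction is a limit of chords. The argument is the same when some
Fourier coefficients vanish, a case in which the Jacobian of the intensities
no longer decides the question.
\end{abstract}

\section{Introduction}\label{s:intro}

A far-field detector records the intensity of the x-rays scattered by a
sample, but not their phase. To form an image, the phase has to be inferred
from prior knowledge, usually a region outside of which the sample vanishes.
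Since the work of Gerchberg and Saxton \cite{GS} and Fienup \cite{Fienup},
this has been treated as a search for a point common to two sets: the images
that fit the data, and the images that fit the prior.

Barnett, Epstein, Greengard and Magland \cite{BEGMpaper,BEGMbook} found that
the conditioning of the problem is governed by the way in which these sets
meet. The purpose of this paper is to give a simpler proof of their theorem.

\subsection{The Discrete Model}\label{s:model}

We follow the notation of \cite{BEGMpaper}. Let $J=\{0,\dots,2N-1\}^d$, with
indices added modulo $2N$. An \emph{image} is a vector $f\in\bbR^J$. Its
discrete Fourier transform (DFT) and its magnitude data are
\begin{equation}
 \hat f_k=|J|^{-1/2}\sum_{j\in J}f_j\,e^{\pi i\,j\cdot k/N},
 \qquad
 \cM(f)=(|\hat f_k|:\:k\in J).
\end{equation}
All norms are Euclidean. The factor $|J|^{-1/2}$, which is absent from
\cite{BEGMpaper}, only rescales the constant $C$ below. It makes the DFT an
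isometry from $\bbR^J$ onto the space of \emph{conjugate symmetric} vectors,
that is, those $z\in\bbC^J$ with $z_{-k}=\overline{z_k}$.

Fix an image $f$ supported in a set $S\subset J$, and put $a=\cM(f)$. The
\emph{magnitude torus} and the \emph{support constraint} are
\begin{equation}
 \TA_a=\{g\in\bbR^J:\:\cM(g)=a\},\qquad
 B_S=\{g\in\bbR^J:\:g_j=0\text{ for }j\notin S\}.
\end{equation}
In the DFT domain $\TA_a$ is a product, with one factor for each set
$\{k,-k\}$. The factor is a circle if $k\neq-k$ and $a_k>0$, and otherwise
consists of one or two points. Hence $\TA_a$ is a smooth submanifold of
$\bbR^J$, whether or not some of the $a_k$ vanish. We write $T^0$ for the
vector space of velocities at $f$ of smooth curves in $\TA_a$, and
$T_f\TA_a=f+T^0$ for the affine tangent space.

\begin{definition}
The intersection of $\TA_a$ with $B_S$ is \emph{transversal} at $f$ if
$T_f\TA_a\cap B_S=\{f\}$, or equivalently if $T^0\cap B_S=\{0\}$.
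\end{definition}

\subsection{The Transversality Theorem}

\begin{theorem}\label{t:main}
For every $S\subset J$ and every $f\in B_S$ the following are equivalent.
\begin{enumerate}
\item[\rm(a)] The intersection of $\TA_a$ with $B_S$ is transversal at $f$.
\item[\rm(b)] There are $C,\eta>0$ such that
\[
 C\|g-f\|\le\|\cM(g)-\cM(f)\|
 \quad\text{for all $g\in B_S$ with $\|g-f\|<\eta$.}
\]
\end{enumerate}
If $a_k\neq0$ for all $k$, then they are also equivalent to the following.
\begin{enumerate}
\item[\rm(c)] There are $C,\eta>0$ such that
\[
 C\|g-g'\|\le\|\cM(g)-\cM(g')\|
 \quad\text{for all $g,g'\in B_S$ within distance $\eta$ of $f$.}
\]
\end{enumerate}
\end{theorem}

Condition (b) is the meaning given in \cite[Section 3.1]{BEGMpaper} to a
Lipschitz estimate for the local inverse of $\cM$ on $B_S$. The equivalence
of (a) and (b) is thus Theorem~1.6 of that paper. Its precise version,
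Theorem~3.1, adds the hypothesis that no $a_k$ vanishes, which we do not need.
Condition (c) is the stronger statement that the local inverse is single
valued and Lipschitz on its whole domain. For (c) the hypothesis cannot be
dropped; see Example~\ref{e:zero}.

For the proof, \cite{BEGMpaper} refers to the monograph \cite{BEGMbook},
whose text we have not been able to consult. The shortest argument that we
know of is due to Zhang and Zhang
\cite[Lemmas 2.3, 2.4 and Remark 2.6]{ZZ}. They compute the Jacobian of the
autocorrelation map, and combine a midpoint identity with a perturbation
bound for the least singular value. This shows that the intensities
$|\hat g_k|^2$ satisfy the analogue of (c) exactly when that Jacobian is
injective on $B_S$. To arrive at the transversality theorem one then passes
between intensities and magnitudes, and identifies the kernel of the Jacobian
with $T^0$. Both of these steps use $a_k\neq0$. One can also differentiate
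$\cM$ itself, but this needs the same hypothesis and the same identification.

The proof below has no Jacobian, and so no kernel to identify. Apart from the
smoothness of $\TA_a$, the equivalence of (a) and (b) uses a single fact about
phase retrieval: \emph{the data misfit is the distance to the torus}.

The ingredients are not new. This fact underlies the projection algorithms of
\cite{GS,Fienup}; see also \cite{LBL}. Amir, Bendory, Dym and Edidin
\cite{ABDE} compare the misfit with the distance between group orbits in
their study of global stability. Their Example~3.3 is essentially our proof of
(b)$\Rightarrow$(a) for a single circle, while their lower bounds come from
expanding the quadratic measurements. Extracting a limiting direction from a
sequence that violates an estimate is a standard device of variational
analysis, as in the Levy--Rockafellar criterion \cite[Section 4E]{DR}. Our
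contribution is the observation that these ingredients already prove the whole
theorem. No result from these sources is assumed.

\begin{remark}
For phase retrievable frames, Balan and Zou \cite{BZ} compute the best local
constants in estimates of both types, (b) and (c), by expanding the modulus.
The fact that vanishing coefficients affect the two types differently already
appears in their work.
\end{remark}

\subsection{Contents of the Paper}

Section~\ref{s:proof} contains the complete proof of Theorem~\ref{t:main}.
Section~\ref{s:more}, which the proof does not use, gives an example with
vanishing coefficients and explicit values for $C$ and $\eta$.

\section{Chords of $\TA_a$ and Well-Posedness}\label{s:proof}

\subsection{Distances and Chords}

For an image $g$ write $\hat g_k=|\hat g_k|\,\omega_k$, taking $\omega_k=1$
if $\hat g_k=0$. The vector $(a_k\omega_k)$ is conjugate symmetric, so it is
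the DFT of an image $Pg\in\TA_a$.

\begin{lemma}\label{l:dist}
For all $g\in\bbR^J$ and $p\in\TA_a$,
\begin{equation}\label{e:dist}
 \|g-Pg\|=\|\cM(g)-a\|\le\|g-p\|.
\end{equation}
\end{lemma}

\begin{proof}
At each frequency,
$|\hat g_k-a_k\omega_k|=\bigl||\hat g_k|-a_k\bigr|\le|\hat g_k-\hat p_k|$.
Square and sum.
\end{proof}

We also recall that, on any $C^1$ submanifold, limits of chords are tangent.
That is, for $p_n,q_n\in\TA_a$ and $t_n>0$,
\begin{equation}\label{e:chord}
 p_n\to f,\quad q_n\to f,\quad\frac{p_n-q_n}{t_n}\to u
 \qquad\Longrightarrow\qquad u\in T^0 .
\end{equation}
Indeed, near $f$ the submanifold is the graph, over its tangent space, of a
$C^1$ function whose derivative vanishes at $f$. By the mean value inequality
the component of $p_n-q_n$ normal to $T^0$ is $o(\|p_n-q_n\|)$, and hence
$o(t_n)$.

\subsection{Proof of the Transversality Theorem}\label{s:ab}

\noindent\emph{Proof that} (b) \emph{implies} (a).
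Let $u\in T^0\cap B_S$ be the velocity of a curve $\gamma$ in $\TA_a$ with
$\gamma(0)=f$. By (b) and \eqref{e:dist}, as $t\to0^+$,
\[
 Ct\|u\|\le\|\cM(f+tu)-a\|\le\|f+tu-\gamma(t)\|=o(t).
\]
Hence $u=0$. \qed

\medskip
\noindent\emph{Proof that} (a) \emph{implies} (b).
If (b) fails, then there are $g_n\in B_S$ with $0<t_n:=\|g_n-f\|\to0$ and
$\|\cM(g_n)-a\|=o(t_n)$. Along a subsequence, $(g_n-f)/t_n$ tends to a unit
vector $u\in B_S$. By \eqref{e:dist} we have $\|g_n-Pg_n\|=o(t_n)$, so the
rescaled chords $(Pg_n-f)/t_n$ also tend to $u$. Thus $u\in T^0$ by
\eqref{e:chord}, and (a) fails. \qed

\medskip
This proves the theorem of Barnett, Epstein, Greengard and Magland, with no
condition on the coefficients $a_k$.

\begin{remark}
We used only that the constraint set agrees near $f$ with $f+K$, for a closed
cone $K$. For any such set, (b) holds if and only if $T^0\cap K=\{0\}$. This
covers the non-negativity constraint, for which
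$K=\{h:\:h_j\ge0\text{ whenever }f_j=0\}$.
\end{remark}

\subsection{The Estimate for Pairs of Images}

Taking $g'=f$ shows that (c) implies (b). It remains to deduce (c) from (a)
when no $a_k$ vanishes. For this we let both ends of the chord move.

\medskip
\noindent\emph{Proof that} (a) \emph{implies} (c).
If (c) fails, then there are $g_n,g_n'\to f$ in $B_S$ with
$t_n:=\|g_n-g_n'\|>0$ and $\|\cM(g_n)-\cM(g_n')\|=o(t_n)$. Along a
subsequence, $(g_n-g_n')/t_n$ tends to a unit vector $u\in B_S$. Fix $k$, and
write the $k$th DFT coefficients of $g_n$ and $g_n'$ in polar form as
$r\omega$ and $r'\omega'$. Then $r\to a_k>0$ and $r-r'=o(t_n)$. For large $n$
the $k$th coefficient of $Pg_n-Pg_n'$ is
\[
 a_k(\omega-\omega')
 =\frac{a_k}{r}\bigl[(r\omega-r'\omega')-(r-r')\omega'\bigr]
 =t_n\hat u_k+o(t_n).
\]
Thus $(Pg_n-Pg_n')/t_n\to u$, while $Pg_n,Pg_n'\to f$ by \eqref{e:dist}.
Again \eqref{e:chord} gives $u\in T^0$, and (a) fails. \qed

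\section{Vanishing Coefficients and Explicit Constants}\label{s:more}

\subsection{An Example with Vanishing Coefficients}

Vanishing DFT coefficients occur for natural images, such as the smoothed
test images of \cite[Section 2.4]{BEGMpaper}. The next example shows that, in
their presence, transversality implies neither (c) nor the injectivity of the
Jacobian of the intensities.

\begin{example}\label{e:zero}
Let $N\ge2$ and $S=\{0,e\}$, where $e=(1,0,\dots,0)$. Denote an image in
$B_S$ by its two values, $g=(x,y)$, so that
\[
 |J|\,|\hat g_k|^2=x^2+y^2+2xy\cos(\pi k_1/N).
\]
Take $f=(1,1)$, for which $a_k=0$ when $k_1=N$. If $x+y>0$, then the
frequencies $k=0$ and $k=Ne$ alone give
\[
 |J|\,\|\cM(g)-a\|^2\ge(x+y-2)^2+(x-y)^2=2\|g-f\|^2 .
\]
So (b) holds, and the intersection is transversal. However, $(1+t,1-t)$ and
$(1-t,1+t)$ have the same data for every $t$. Therefore (c) fails, and the
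Jacobian of the intensities at $f$ annihilates $(1,-1)\in B_S$.
\end{example}

\subsection{The Size of the Constants}

Theorem~\ref{t:main} asserts only that $C$ and $\eta$ exist. If their values
are wanted, they can be found by computing $T^0$.

\begin{proposition}\label{p:quant}
Let $f\neq0$, and let $\mu$ be the smallest non-zero $a_k$. Then, for all
$h\in\bbR^J$,
\begin{equation}
 \Bigl|\,\|\cM(f+h)-a\|-\dist(h,T^0)\Bigr|\le\frac{\|h\|^2}{2\mu}.
\end{equation}
\end{proposition}

\begin{proof}
By the product description in Section~\ref{s:model}, $T^0$ consists of the
images $\tau$ with $\hat\tau_k\in i\bbR\hat f_k$ for all $k$. Projecting each
$\hat h_k$ orthogonally onto $i\bbR\hat f_k$ preserves conjugate symmetry.
Hence $\dist(h,T^0)=\|\nu\|$, where
$\nu_k=\Re\bigl(\overline{\hat f_k}\,\hat h_k\bigr)/a_k$ if $a_k>0$, and
$\nu_k=|\hat h_k|$ if $a_k=0$.

Put $m=\cM(f+h)-a$, so that $|m_k|\le|\hat h_k|$. If $a_k=0$, then
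$m_k=\nu_k$. Otherwise the identity $(a_k+m_k)^2=|\hat f_k+\hat h_k|^2$ gives
\[
 2a_k(m_k-\nu_k)=|\hat h_k|^2-m_k^2\in\bigl[0,|\hat h_k|^2\bigr].
\]
Therefore $\|m-\nu\|\le\sum_k|m_k-\nu_k|\le\|h\|^2/(2\mu)$.
\end{proof}

Let $\theta$ be the smallest angle between $B_S$ and $T^0$, so that
$\sin\theta$ is the minimum of $\dist(u,T^0)$ over unit vectors $u\in B_S$.
By Proposition~\ref{p:quant}, (b) holds for any $0<C<\sin\theta$, with
\[
 \eta=2\mu(\sin\theta-C).
\]
Taking $h=tu$, with $u$ a minimizer and $t\to0$, shows that it holds for no
$C>\sin\theta$. The threshold $\sin\theta$ is the counterpart, for a support
constraint, of the local bound of type II in \cite{BZ}.

\section{Conclusions}

Because the data misfit is the distance to the magnitude torus, the Lipschitz
estimate fails exactly when some direction in $B_S$ is a limit of chords of
the torus. Such limits are its tangent vectors, and this proves the
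transversality theorem. The argument relies on the smoothness of the torus,
which always holds, rather than on that of the measurement map, which is lost
where a DFT coefficient vanishes. The non-vanishing hypothesis is needed only
for the estimate between arbitrary pairs of nearby images.

\begin{thebibliography}{9}

\bibitem{ABDE}
T.~Amir, T.~Bendory, N.~Dym, and D.~Edidin,
\emph{The stability of generalized phase retrieval problem over compact
groups}, arXiv:2505.04190, 2025.

\bibitem{BZ}
R.~Balan and D.~Zou,
\emph{On Lipschitz analysis and Lipschitz synthesis for the phase retrieval
problem}, Linear Algebra Appl., 496 (2016), pp.~152--181.

\bibitem{BEGMpaper}
A.~H. Barnett, C.~L. Epstein, L.~Greengard, and J.~Magland,
\emph{Geometry of the phase retrieval problem},
Inverse Problems, 36 (2020), 094003. Numbering follows arXiv:1808.10747.

\bibitem{BEGMbook}
A.~H. Barnett, C.~L. Epstein, L.~Greengard, and J.~Magland,
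\emph{Geometry of the Phase Retrieval Problem: Graveyard of Algorithms},
Cambridge University Press, 2022, Chapter~3.

\bibitem{DR}
A.~L. Dontchev and R.~T. Rockafellar,
\emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, 2014.

\bibitem{Fienup}
J.~R. Fienup,
\emph{Phase retrieval algorithms: a comparison},
Appl. Opt., 21 (1982), pp.~2758--2769.

\bibitem{GS}
R.~W. Gerchberg and W.~O. Saxton,
\emph{A practical algorithm for the determination of phase from image and
diffraction plane pictures}, Optik, 35 (1972), pp.~237--246.

\bibitem{LBL}
D.~R. Luke, J.~V. Burke, and R.~G. Lyon,
\emph{Optical wavefront reconstruction: theory and numerical methods},
SIAM Rev., 44 (2002), pp.~169--224.

\bibitem{ZZ}
R.~Zhang and H.~Zhang,
\emph{Stability of sparse crystallographic phase retrieval},
arXiv:2611.40405, 2026.

\end{thebibliography}

\end{document}
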